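# One State in Common: A Short Proof That Finite Automata Cannot Play Multi-Armed Bandits Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with finitely many states of memory cannot learn to play a multi-armed bandit (MAB) perfectly. Liu and Halpern made this precise by showing that every probabilistic finite automaton (PFA) has linear regret on some permutation of every generic MAB. We give a short, self-contained proof of their theorem that needs no case analysis. If the two best arms are swapped, some state of the PFA is visited a positive fraction of the time on both the old MAB and the new one. Whatever arm the PFA plays in that state is a mistake on at least one of them.

## 1 INTRODUCTION

Behavior that looks irrational may be the best that an agent with limited memory can manage. To assess such an explanation, we need to know which mistakes limited memory makes unavoidable. Liu and Halpern (2020) studied this question for agents, modeled as probabilistic finite automata (PFAs), who play a multi-armed bandit (MAB). They proved that, given any PFA and any generic MAB, the arms can be reordered so that the PFA's average regret has a positive limit. Our goal is to simplify the proof of this theorem.

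The study of bandits with finite memory goes back to Robbins (1956). Cover and Hellman (1970) considered two arms with known reward distributions, where the agent does not know which arm has which. They found the best long-run performance that an automaton with a given number of states can approach. Their method, like that of Hellman and Cover (1970) for hypothesis testing, compares the automaton's stationary distributions under the two possibilities. It bounds how much the ratio of these distributions can vary across states, and then optimizes subject to that bound.

Liu and Halpern ask only for positive regret, but allow any number of arms. They distinguish automata that can commit to an arm forever from those that cannot. For the first kind, they distinguish further according to whether that arm is the best one. If it is, they permute the arms in such a way that the history leading to commitment remains possible. For the second kind, they bound the probability of an imminent mistake uniformly over states, and add up the resulting losses over blocks of time.

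We borrow one idea from each approach. From Liu and Halpern we take the use of a permutation that does not change what can happen, and from Cover and Hellman the comparison of two long-run distributions. The point of this note is that the weakest possible comparison is enough: *the two distributions have a state in common*. This takes a few lines to prove, and it handles all automata at once.

The principle that qualitative long-run behavior depends only on which transitions are possible is well known. Chatterjee and Chmelík (2013), for example, use it to analyze finite-memory strategies in partially observable Markov decision processes. They rely on the decomposition of a chain into recurrent classes, and on the theorem that each state of such a class is visited with positive frequency. We need neither. The one fact about Markov chains that we use is that long-run frequencies exist and are stationary, and we include its proof.

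## 2 MULTI-ARMED BANDITS

In this section we (1) recall the model, (2) express the average regret of a PFA in terms of state frequencies, and (3) prove the theorem. The model and the notion of genericity are those of Liu and Halpern (2020).

### 2.1 BANDITS AND REGRET

A *$K$-armed bandit*, where $K\ge 2$, is a tuple $B=(\mu_1,\ldots,\mu_K)\in[0,1]^K$. Independently of the past, a pull of arm $k$ pays 1 with probability $\mu_k$, and otherwise pays 0. Let $\mu_B^*=\max_k\mu_k$. If a protocol $M$ pulls arm $a_t$ at step $t$ when run on $B$, its *expected regret* after $N$ steps is

$$Reg(M,B,N)=\sum_{t=1}^N \mathbb{E}[\mu_B^*-\mu_{a_t}].$$

### 2.2 PROBABILISTIC FINITE AUTOMATA

A PFA $M$ for $K$-armed bandits has a finite set $Q$ of states, an initial state $q_0$, an action function $\gamma$, and a transition function $\delta$. In state $q$, it pulls arm $k$ with probability $\gamma(q)(k)$. If the reward is $h$, it then goes to state $q'$ with probability $\delta(q,(k,h))(q')$. So when $M$ is run on $B$, its states form a Markov chain with transition matrix

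$$P_B(q,q')=\sum_k\gamma(q)(k)\Big[\mu_k\,\delta(q,(k,1))(q')+(1-\mu_k)\,\delta(q,(k,0))(q')\Big].\tag{1}$$

The theorem concerns a limit, so we should check that the limit exists. The following lemma and its proof are classical (see, e.g., Doob (1953, Chapter V)).

**Lemma 2.1.** *If $P$ is a finite stochastic matrix, then the averages $A_N=\frac1N\sum_{t=0}^{N-1}P^t$ converge to a stochastic matrix $L$ such that $LP=L$.*

*Proof.* We have $A_NP-A_N=PA_N-A_N=(P^N-I)/N\to0$, so every limit point $L$ of the sequence satisfies $LP=PL=L$. If $L$ and $L'$ are limit points, it follows that $LA_N=L$ and $A_NL'=L'$ for all $N$. Taking limits along subsequences gives $L=LL'=L'$. The stochastic matrices form a compact set, so a sequence of them with only one limit point converges. ∎

Applying the lemma to $P_B$ and reading off row $q_0$, we see that the *long-run frequencies*

$$\pi_B(q)=\lim_{N\to\infty}\frac1N\sum_{t=0}^{N-1}P_B^t(q_0,q)$$

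form a probability distribution on $Q$ with $\pi_BP_B=\pi_B$. By the definition of regret,

$$\lim_{N\to\infty}\frac{Reg(M,B,N)}{N}=\sum_{q,k}\pi_B(q)\,\gamma(q)(k)\,(\mu_B^*-\mu_k).\tag{2}$$

### 2.3 NON-OPTIMALITY

**Definition 2.1.** An MAB $B$ is *generic* if $\mu_B^*<1$, its success probabilities are distinct, and, in the case $K=2$, both are positive. A *permutation* of $B$ is an MAB obtained by reordering its entries.

**Theorem 2.1** (Liu and Halpern 2020). *Let $M$ be a PFA and let $B$ be a generic MAB. Then there are a permutation $B'$ of $B$ and a constant $\epsilon_{M,B}>0$ such that*

$$\lim_{N\to\infty}Reg(M,B',N)/N\ge\epsilon_{M,B}.$$

Since no term in (2) is negative, we just have to find one positive term. We use genericity only to ensure that the best arm is unique and that the two best arms have success probabilities strictly between 0 and 1. (The second-largest probability is positive by assumption if $K=2$, and because it exceeds the third-largest if $K>2$.)

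*Proof.* Let $C$ be the result of swapping the two best arms of $B$. Both arms have success probabilities in $(0,1)$, so by (1), $P_B$ and $P_C$ are positive on the same pairs of states. Call these pairs *moves*.

Let $S=\{q:\pi_B(q)>0\}$. By the definition of $\pi_B$, some finite sequence of moves leads from $q_0$ to a state of $S$. No move leaves $S$, since $\pi_B=\pi_BP_B$ gives $\pi_B(q')\ge\pi_B(q)P_B(q,q')$. Thus, when run on $C$, with positive probability $M$ follows that sequence and stays in $S$ forever. Hence $\pi_C(S)>0$; that is, there is a state $q$ such that

$$\pi_B(q)>0\quad\text{and}\quad\pi_C(q)>0.$$

Choose an arm $k$ with $\gamma(q)(k)>0$. No arm is best in both $B$ and $C$, so let $B'$ be one of the two in which $k$ is not best. The $(q,k)$ term of (2) for $B'$ is positive, and we take it to be $\epsilon_{M,B}$. ∎

## 3 BEYOND GENERIC BANDITS

The proof of Theorem 2.1 is now complete. Liu and Halpern remark that it should not be necessary for all the success probabilities to be distinct. By repeating the argument above, we can say exactly what is necessary.

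**Theorem 3.1.** *An MAB $B$ satisfies the conclusion of Theorem 2.1 for every PFA $M$ if and only if $0<\mu_j<\mu_B^*<1$ for some arm $j$.*

*Proof.* Suppose that there is such an arm $j$, and fix $M$. Let $\mathcal F$ consist of the permutations of $B$ that leave the arms with success probability 0 in place. By (1), all MABs in $\mathcal F$ have the same moves. Call a nonempty set of states a *trap* if all its states can be reached from $q_0$ by moves and no move leaves it. As in the proof of Theorem 2.1, for each $C\in\mathcal F$, the support of $\pi_C$ is a trap and meets every trap. A nonempty intersection of traps is a trap. So, intersecting the supports one at a time, we find a state $q$ with $\pi_C(q)>0$ for all $C\in\mathcal F$.

Choose $k$ with $\gamma(q)(k)>0$. If $k$ is not a best arm of $B$, let $B'=B$; otherwise, obtain $B'$ by swapping arms $k$ and $j$. Then $B'\in\mathcal F$, and the $(q,k)$ term of (2) for $B'$ is positive.

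For the converse, we use the two automata with which Liu and Halpern motivate genericity. If there is no such arm $j$, then either $\mu_B^*=1$ or every $\mu_k$ belongs to $\{0,\mu_B^*\}$. In the first case, let $M$ go through the arms cyclically, advancing only after a failure. In the second, let $M$ go through them cyclically until its first success, and keep that arm from then on. If $\mu_B^*=0$, there is no regret at all. Otherwise, on every permutation of $B$, the automaton settles on a best arm in finite expected time, so its expected regret is bounded. ∎

## 4 DISCUSSION

Our proof of Theorem 2.1 never asks whether the PFA commits to an arm, or how long it can go between mistakes. The latter question is the delicate part of the original proof. That proof asserts that a PFA that cannot commit has, from every state, a positive probability of making a mistake within two steps. But the three-state automaton that plays $1,1,2,1,1,2,\ldots$ never commits, and makes no mistake in its first two steps if arm 1 is best. The argument can be repaired by considering shortest paths and blocks of $|Q|$ steps. In our proof, the inequality $\pi_B(q')\ge\pi_B(q)P_B(q,q')$ makes all of this unnecessary. The only preparation is Lemma 2.1, which also supplies the existence of the limit, a point that the original proof leaves implicit.

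Like Liu and Halpern, we obtain a constant that depends on the automaton itself. We do not recover the sharp two-armed bound of Cover and Hellman (1970), which depends on the automaton only through its number of states.

Finally, the proof shows where the limitations of the agent matter. Because there are finitely many states, the long-run frequencies add up to 1. Because the transition rule does not change with time, they are stationary. Neither assumption can be dropped: average regret can be driven to 0 with unbounded memory (Lai and Robbins 1985), and, in the two-armed problem, with finite memory and a rule that depends on the time (Cover 1968).

## References

Chatterjee, K. and M. Chmelík (2013). POMDPs under probabilistic semantics. arXiv:1308.4846.

Cover, T. M. (1968). A note on the two-armed bandit problem with finite memory. *Information and Control 12*, 371–377.

Cover, T. M. and M. E. Hellman (1970). The two-armed-bandit problem with time-invariant finite memory. *IEEE Transactions on Information Theory 16*(2), 185–195.

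Doob, J. L. (1953). *Stochastic Processes*. New York, NY: Wiley.

Hellman, M. E. and T. M. Cover (1970). Learning with finite memory. *Annals of Mathematical Statistics 41*(3), 765–782.

Lai, T. L. and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics 6*(1), 4–22.

Liu, X. and J. Y. Halpern (2020). Bounded rationality in Las Vegas: Probabilistic finite automata play multi-armed bandits. In *Proc. 36th Conference on Uncertainty in Artificial Intelligence (UAI)*, PMLR 124, pp. 1298–1307. arXiv:2006.16950.

Robbins, H. (1956). A sequential decision problem with a finite memory. *Proceedings of the National Academy of Sciences 42*(12), 920–923.
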